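# Last-Iterate Convergence of Greedy Mini-Extragradient: Quasi-Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Mini-Extragradient (G-Mini-EG) method of Liu and Xia solves a monotone Lipschitz equation in $\mathbb R^n$ by extrapolating along one coordinate per iteration. Its best iterate has max-norm residual $O(\sqrt{n/K})$ after $K$ iterations, and the rate of its last iterate was left open. We consider unconstrained problems whose componentwise Lipschitz constants are within a fixed factor of the global one, and prove that the last iterate has residual $O(K^{-c/\log n})$ for all $K$. Conversely, for large $n$ and every $K\le\exp(n^{1/10})$, we construct such a problem on which the residual is at least $(\log n)^{-C}K^{-C/\log n}$. The worst-case exponent is therefore $\Theta(1/\log n)$ for $n^{\log\log n}\le K\le\exp(n^{1/10})$, and no last-iterate complexity bound polynomial in the dimension and the inverse accuracy exists. With high probability, the construction also forces late residual spikes in the Watchdog-Max method. If the componentwise constants may be arbitrarily unequal, G-Mini-EG has no uniform last-iterate rate, even on convex quadratics in two variables.

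## 1. Introduction

The optimality conditions of smooth convex minimization, convex-concave min-max problems and monotone games take the form $F(x)=0$ with $F$ monotone. Solvers for such equations usually return their most recent iterate, so it matters whether the residual stays small once it has become small.

For the Extragradient (EG) method [8], this is well understood. If $F$ is $L$-Lipschitz and the initial point is within distance $R$ of a solution, EG with stepsize $1/(2L)$ satisfies $\|F(x_K)\|=O(LR/\sqrt K)$ in every dimension. This rate was proved in [5] under additional smoothness, and in [3, 6] without it. A Lyapunov proof appears in [15], and parameter-free variants are treated in [13]. For EG with the hyperplane projection update [14], the recent analysis [16] bounds the best iterate.

Liu and Xia [9] combine this projection update with an extrapolation along a single coordinate, whose length is set by a componentwise Lipschitz constant $l_i$. For the greedy choice of coordinate, they prove [9, Theorem 3.7]

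$$
\min_{0\le k\le K}\|F(x_k)\|_\infty\le\frac{(\sqrt n\,l_{\max}+\rho L)R}{\rho(1-\rho)\sqrt{K+1}},\tag{1.1}
$$

where $\rho\in(0,1)$ is the stepsize parameter. They also propose Watchdog-Max, a cheaper randomized imitation of the greedy rule, and they leave the last-iterate rate as future work [9, Section 5]. To our knowledge, neither an upper nor a lower bound specific to these last iterates has appeared. We ask two questions:

1. Does (1.1) hold for the last iterate, perhaps with a worse power of $n$ and a smaller fixed power of $K$?
2. If it does not, what is the correct rate?

Our results, all for unconstrained problems, are as follows. The constants $c,C>0$ do not depend on $n$ or $K$.

- **Upper bound.** If every $l_i$ is within a fixed factor of $L$, then $\|F(x_K)\|_\infty\le2LR\,(K+1)^{-c/\log n}$ for all $K$ (Theorem 3.3).
- **Lower bound.** For large $n$ and $K\le\exp(n^{1/10})$, the residual can be as large as $LR\,(\log n)^{-C}K^{-C/\log n}$, even when all $l_i=L$ (Theorem 4.3). For example, accuracy $LR/n$ costs $O(n^3)$ iterations for the best iterate and $n^{\Theta(\log n)}$ for the last.
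- **Watchdog-Max.** In the same range, on a suitable problem and with high probability, some iterate after the $K$-th has residual at least $LR\,n^{-3}K^{-C/\log n}$ (Theorem 4.6).
- **Unequal constants.** No vanishing last-iterate bound for G-Mini-EG depends only on the quantities appearing in (1.1) (Proposition 4.7).

Related phenomena are known for other algorithms. Optimistic multiplicative weights has no uniform last-iterate rate in matrix games [2], and the last iterate of the subgradient method loses a dimension-dependent factor [1]. Here the dimension enters the exponent.

The upper bound borrows several ideas. Moving comparison points appear in [17], and last visits to successive levels in [1]. Two-index comparisons of discrete trajectories go back to Kobayashi [7] (see also [11]), and the final iteration resembles Gehring's self-improvement argument [4]. The binomial vector in the lower bound is a spin coherent state [12].

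Section 2 states the assumptions and one-step estimates. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 lists what remains open.

**Notation.** The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $\mathrm i$ is the imaginary unit. We regard $\mathbb C^N$ as a real space with inner product $\operatorname{Re}w^*w'$. Unnumbered constants $c,C>0$ may change from line to line. All constants depend only on $\rho$ and on the ratio $\chi$ defined below.

## 2. Preliminaries

We consider the equation $F(x)=0$ on $\mathbb R^n$, $n\ge2$, under two assumptions.

**Assumption 2.1.** The mapping $F$ is monotone and $L$-Lipschitz, and it has a zero $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 2.2.** For all $x$, $t$ and $i$, we have $|F_i(x+te_i)-F_i(x)|\le l_i|t|$, where $L/\chi\le l_i\le L$.

Given $\rho\in(0,1)$ and indices $i_k$, the Mini-EG iteration of [9] is

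$$
\boxed{\;y_k=x_k-\frac{\rho}{l_{i_k}}F_{i_k}(x_k)e_{i_k},\qquad
x_{k+1}=x_k-\beta_kF(y_k),\qquad
\beta_k=\frac{\langle F(y_k),x_k-y_k\rangle}{\|F(y_k)\|^2}.\;}\tag{2.1}
$$

If an iterate is a zero of $F$, the method stays there. G-Mini-EG takes for $i_k$ the smallest index maximizing $|F_i(x_k)|$. More generally, we call a run *near-greedy* if $|F_{i_k}(x_k)|\ge\frac12\|F(x_k)\|_\infty$ for every $k$.

The iteration commutes with rescaling of $x$ and $F$, so we may normalize $L$ and $R$. We write

$$
a_k=\|F(x_k)\|_\infty,\quad v_k=F(y_k),\quad d_k=x_k-y_k,\quad
\delta_k=\|x_{k+1}-x_k\|^2,\quad t_k=\sum_{j<k}\beta_j .
$$

**Lemma 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold with $L=1$, that the run is near-greedy, and that $a_k>0$. Then*

$$
\|d_k\|_1=\|d_k\|\le\chi a_k,\qquad\|v_k\|_\infty\le(1+\chi)a_k,\qquad\delta_k\le\|d_k\|^2,\tag{2.2}
$$

$$
\frac cn\le\frac{c\,a_k^2}{\|F(x_k)\|^2}\le\beta_k\le C,\qquad\delta_k\ge c\beta_ka_k^2.\tag{2.3}
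$$

*Moreover, for every $z\in\mathbb R^n$,*

$$
\|x_{k+1}-z\|^2=\|x_k-z\|^2-\delta_k-2\beta_k\langle v_k,y_k-z\rangle,\tag{2.4}
$$

$$
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\tfrac12\delta_k-2\beta_k\langle F(z),x_k-z\rangle+C\beta_k\|F(z)\|^2.\tag{2.5}
$$

*Proof.* The vector $d_k$ has one nonzero entry, of modulus at most $\chi a_k$. Hence $\|v_k-F(x_k)\|\le\chi a_k$. This gives the bound on $\|v_k\|_\infty$, and also $\|v_k\|\le(1+\chi)\|F(x_k)\|$. As in [9, Lemma 3.5], the inequality $|F_{i_k}(y_k)-F_{i_k}(x_k)|\le\rho|F_{i_k}(x_k)|$ yields

$$
\langle v_k,d_k\rangle\ge\rho(1-\rho)F_{i_k}(x_k)^2/l_{i_k}\ge ca_k^2 .
$$

The rest of (2.2) and (2.3) follows from $\delta_k=\beta_k\langle v_k,d_k\rangle=\langle v_k,d_k\rangle^2/\|v_k\|^2$.

Expanding the square gives (2.4). For (2.5), monotonicity gives $\langle v_k,y_k-z\rangle\ge\langle F(z),x_k-z-d_k\rangle$. By (2.2) and (2.3), $2\beta_k\|F(z)\|\|d_k\|\le\frac12\delta_k+C\beta_k\|F(z)\|^2$. ∎

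Taking $z=x^*$ in (2.4) shows that $\|x_k-x^*\|$ is nonincreasing and that $\sum_k\delta_k\le R^2$.

**Remark 2.4.** G-Mini-EG has no memory. If a run has $a_k\ge\epsilon$ for some $k\ge K$, then the run started at $x_{k-K}$ has residual at least $\epsilon$ at iteration exactly $K$. Its starting point is no farther from $x^*$ than $x_0$ is.

We also use Minty's theorem [10]: if $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and $h>0$, then $z\mapsto z+hF(z)$ is a bijection.

## 3. Last-Iterate Convergence Analysis

The idea is that the residual can grow by a factor of order $n$ only if the method spends a fixed fraction of its remaining sum $\sum\delta_k$. In the next two lemmas, the hypotheses of Lemma 2.3 hold at every iterate involved.

**Lemma 3.1.** *There is a constant $C_1$ such that the following hold for all $m\le k$.*

*(i) With $t=t_k-t_m$, we have $\|x_k-x_m\|^2\le C\|F(x_m)\|^2(t^2+t)$.*

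*(ii) If $a_j\ge C_1\|F(z)\|$ for all $m\le j<k$, then $\sum_{j=m}^{k-1}\delta_j\le4\|x_m-z\|^2$.*

*Proof.* Define a proximal sequence by $z_m=z$ and $z_{j+1}+\beta_jF(z_{j+1})=z_j$. Monotonicity gives $\langle F(z_j)-F(z_{j+1}),F(z_{j+1})\rangle\ge0$, so $\|F(z_j)\|\le\|F(z)\|$ for all $j\geq m$. Also,

$$
\|x_j-z_{j+1}\|^2-2\beta_j\langle F(z_{j+1}),x_j-z_{j+1}\rangle\le\|x_j-z_j\|^2 .
$$

Apply (2.5) at step $j$ with the point $z_{j+1}$, and sum over $j$:

$$
\|x_k-z_k\|^2+\tfrac12\sum_{j=m}^{k-1}\delta_j\le\|x_m-z\|^2+C\|F(z)\|^2\sum_{j=m}^{k-1}\beta_j .
$$

For (i), take $z=x_m$ and use $\|z_k-z\|\le t\|F(z)\|$. For (ii), (2.3) shows that the last term is at most $\frac14\sum_j\delta_j$ when $C_1$ is large. ∎

Part (ii) is useful only if some point with small residual lies near the current iterate. The next lemma supplies one, with constants independent of $n$.

**Lemma 3.2.** *There is a constant $h_0\ge1$ such that, for all $m\le k$ and $h\ge h_0$, some $z\in\mathbb R^n$ satisfies*

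$$
\|x_k-z\|^2+h^2\|F(z)\|^2\le C\Big(h^2\|F(x_m)\|^2+\sum_{j=m}^{k-1}\delta_j\Big).
$$

*Proof.* Assume without loss of generality that $m=0$. Put $\lambda=\|F(x_0)\|$ and $\Phi_{k,j}=\|x_k-x_j\|^2$.

*Step 1: comparing the run with itself.* Identity (2.4) with $z=x_j=y_j+d_j$ gives

$$
(\Phi_{k+1,j}-\Phi_{k,j})/\beta_k\le-2\langle v_k,y_k-y_j\rangle+2\langle v_k,d_j\rangle .
$$

Add the same inequality with $k$ and $j$ exchanged. Monotonicity, (2.2) and $|\langle v,d\rangle|\le\|v\|_\infty\|d\|_1$ yield

$$
\frac{\Phi_{k+1,j}-\Phi_{k,j}}{\beta_k}+\frac{\Phi_{k,j+1}-\Phi_{k,j}}{\beta_j}\le C(a_k^2+a_j^2).\tag{3.1}
$$

*Step 2: averaging over the past.* Take $h_0$ large enough that $\theta_j:=\beta_j/h\le\frac12$. Set

$$
\pi_{k,j}=\prod_{i=j}^{k-1}(1-\theta_i),\qquad p_{k,j}=\theta_j\pi_{k,j+1},\qquad W_k=\sum_{j<k}p_{k,j}\Phi_{k,j}.
$$

Then $\pi_{k,0}+\sum_{j<k}p_{k,j}=1$, and every sequence $(f_j)$ satisfies

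$$
\sum_{j<k}\pi_{k,j+1}(f_{j+1}-f_j)=f_k-\pi_{k,0}f_0-\sum_{j<k}p_{k,j}f_j .\tag{3.2}
$$

Multiply (3.1) by $\beta_kp_{k,j}$, sum over $j<k$, and apply (3.2) with $f_j=\Phi_{k,j}$. This gives

$$
\sum_{j<k}p_{k,j}\Phi_{k+1,j}\le(1+\theta_k)W_k+\theta_k\pi_{k,0}\Phi_{k,0}+C\beta_k\Big(a_k^2+\sum_{j<k}p_{k,j}a_j^2\Big).
$$

Now $W_{k+1}$ equals $1-\theta_k$ times the left side, plus $\theta_k\delta_k$. Using (2.3), we obtain

$$
W_{k+1}\le W_k+\theta_k\pi_{k,0}\Phi_{k,0}+C\delta_k+C\beta_k\sum_{j<k}p_{k,j}a_j^2 .\tag{3.3}
$$

By Lemma 3.1(i) and $\pi_{k,0}\le e^{-t_k/h}$, we have $\pi_{k,0}\Phi_{k,0}\le Ch^2\lambda^2e^{-t_k/(2h)}$. Comparison with an integral gives $\sum_k\theta_ke^{-t_k/(2h)}\le3$, and telescoping gives

$$
\sum_{k>j}\beta_kp_{k,j}=\beta_j\sum_{k>j}\theta_k\pi_{k,j+1}\le\beta_j .
$$

Summing (3.3) and using (2.3) once more, we find

$$
V:=W_k+\pi_{k,0}\Phi_{k,0}\le C\Big(h^2\lambda^2+\sum_{j<k}\delta_j\Big).\tag{3.4}
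$$

*Step 3: choosing $z$.* If $t_k\le h$, then $z=x_0$ works by Lemma 3.1(i). Otherwise $\pi_{k,0}\le e^{-1}$. Let $z+hF(z)=x_k$ and $w=x_k-z=hF(z)$. By (2.5),

$$
\|x_{j+1}-z\|^2-\|x_j-z\|^2\le-2\theta_j\langle w,x_j-z\rangle+C\theta_j\|w\|^2/h .
$$

Multiply by $\pi_{k,j+1}$, sum over $j<k$, and use (3.2). Note that $x_j-z=w+(x_j-x_k)$, and that $V$ is the mean of $\|x_j-x_k\|^2$ under the probability weights in (3.2). The Minkowski and Cauchy–Schwarz inequalities give

$$
\|w\|^2-\big(\|w\|+\sqrt V\big)^2\le-2(1-e^{-1})\|w\|^2+2\|w\|\sqrt V+C\|w\|^2/h .
$$

For large $h_0$, this implies $\|w\|^2\le4\|w\|\sqrt V+V$, so $\|w\|^2\le25V$. The claim follows from (3.4). ∎

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold. There is $c=c(\rho,\chi)>0$ such that every near-greedy run of (2.1), in particular G-Mini-EG, satisfies*

$$
\|F(x_K)\|_\infty\le2LR\,(K+1)^{-c/\log n}\qquad\text{for all }K\ge0 .
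$$

*Proof.* Normalize $L=R=1$ and assume $\epsilon:=a_K>0$. Then $\epsilon\le\|F(x_K)\|\le1$. Put $S_m=\sum_{j=m}^K\delta_j$. For $0\le m\le K$, (2.3) gives

$$
1\ge S_m\ge\delta_K\ge c\max\{\epsilon^4,\epsilon^2/n\}.\tag{3.5}
$$

Let $M=C_2n$, where $C_2\geq1$ is a large constant. For $r=0,1,\dots$, let $m_r$ be the least index such that $a_j\ge\epsilon M^{-r}$ for all $m_r\le j\le K$. The sequence $(m_r)$ is nonincreasing. We claim that

$$
S_{m_{r+1}}\ge(1+c)S_{m_r}\qquad\text{whenever }m_{r+1}>0.\tag{3.6}
$$

Set $m=m_{r+1}-1$, $\lambda=\sqrt n\,\epsilon M^{-r-1}$ and $\Delta=S_{m_{r+1}}-S_{m_r}$. By minimality of $m_{r+1}$ we have $\|F(x_m)\|\le\lambda$, and so $\delta_m\le C\lambda^2$. Lemma 3.2 with $k=m_r$ and $h=h_0+\sqrt\Delta/\lambda$ gives a point $z$ with

$$
\|x_{m_r}-z\|^2\le Ch^2\lambda^2\le C(\Delta+\lambda^2),\qquad\|F(z)\|\le C\lambda .
$$

For $m_r\le j\le K$ we have $a_j\ge\epsilon M^{-r}\ge C_2\lambda$. If $C_2$ is large, Lemma 3.1(ii) applies and gives $S_{m_r}\le C(\Delta+\lambda^2)$. By (3.5),

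$$
\lambda^2\le\epsilon^2/(C_2^2n)\le CS_{m_r}/C_2^2 .
$$

For large $C_2$ the term $\lambda^2$ can thus be absorbed. Hence $S_{m_r}\le C\Delta$, which is (3.6).

By (3.5) and (3.6), $m_r=0$ for some $r\le C\log(2/\epsilon)$. Then (2.3) yields

$$
1\ge S_0\ge c\,(K+1)\,\epsilon^2M^{-2r}/n .
$$

Taking logarithms gives $\log(K+1)\le C\log n\,\log(2/\epsilon)$, which is the assertion. ∎

## 4. Lower Bounds

### 4.1. A Cascade of Rotations

The example consists of blocks that rotate at increasing frequencies. While the residual of one block is concentrated on two coordinates, it keeps $\beta_k$ large. The residual of the next block is spread over many coordinates, so extrapolation barely damps it and the update step amplifies it. That block then concentrates and takes over. Each handover multiplies the residual by a constant times the frequency ratio.

Call $0<\omega_0<\dots<\omega_J<1$, with $J\ge1$, *admissible* if the ratios $q_j=\omega_j/\omega_{j-1}$ are integers satisfying

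$$
q_j\ge\Lambda:=\log(1/\omega_0),\qquad\omega_j\le q_j^{-5}\qquad(1\le j\le J).
$$

Put $q_0=1$. Then $q_j^4\omega_j\le1/\Lambda$ for all $j\ge0$. In this subsection, $\Lambda$ exceeds a large constant $\Lambda_0(\rho)$, the notation $o(1)$ refers to $\Lambda\to\infty$, and all $l_i=1$. Define

$$
\tau_j=\omega_j^{-2}/100,\qquad T_0=0,\qquad T_{j+1}=T_j+\tau_j,\qquad\nu=\omega_0^4 .
$$

Thus $\tau_{j-1}=q_j^2\tau_j$, and $T_J+1\le T_j+2\tau_j$ for all $j\le J$.

**The blocks.** Let $N=q_j^4$. On $\mathbb C^{N+1}$, with coordinates $p=0,\dots,N$, define

$$
D_j=\operatorname{diag}\Big(\omega_j+\frac p{q_j^2\tau_j}\Big),\qquad
(g_j)_p=\sqrt{2^{-N}\tbinom Np},\qquad
\psi_j(t)=e^{-\mathrm i(t-T_j)D_j}g_j .
$$

Then $\|\psi_j(t)\|=1$ and $\|D_j-\omega_jI\|=100q_j^2\omega_j^2=o(\omega_j)$.

Complete $g_j,\mathrm ig_j$ to a real orthonormal basis. Define a real-linear isometry $U_j:\mathbb C^{N+1}\to\mathbb R^{2+2q_j^8}$ as follows. The first two coefficients in this basis become the first two coordinates. Each of the other $2N$ coefficients is divided by $q_j^2$ and copied into $q_j^4$ coordinates. Hence

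$$
|g_j^*w|/\sqrt2\le\|U_jw\|_\infty\le|g_j^*w|+\|w\|/q_j^2 .
$$

For $t=T_j+\sigma\tau_j$, the binomial theorem gives $|g_j^*\psi_j(t)|=|\cos(\sigma/(2q_j^2))|^{N}$. Since $1-u^2/2\le\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, we obtain

$$
\|U_j\psi_j(t)\|_\infty\le e^{-\sigma^2/8}+q_j^{-2}\quad\text{if }|\sigma|\le3q_j^2,\qquad
\|U_j\psi_j(t)\|_\infty\ge0.6\quad\text{if }|\sigma|\le1.\tag{4.1}
$$

**The mapping.** Write $x=(u_0,\dots,u_J,s)$, with $u_j\in\mathbb R^{2+2q_j^8}$ and $s\in\mathbb R$. If $n$ is larger, $F$ and $x_0$ vanish in the extra coordinates. The variable $s$ serves as a clock that seeds each block at the right time.

Let $\phi$ vanish outside $[1,8]$, equal $1$ on $[2,7]$, and be linear on $[1,2]$ and on $[7,8]$. Put $B_j=\nu I+\mathrm iD_j$, so that $\|B_j\|\le2\omega_j$ and $\|B_j^{-1}\|\le1/\omega_j$. Set $\phi_0=0$, $\zeta_0=0$ and

$$
\phi_j(s)=\phi\Big(\frac{1-s}\nu-T_{j-1}\Big),\qquad\zeta_j=\nu^3B_j^{-1}\psi_j(T_{j-1})\qquad(1\le j\le J).
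$$

The mapping is

$$
\boxed{\;F_{u_j}(x)=U_j\big(B_jU_j^Tu_j-\phi_j(s)\zeta_j\big),\qquad F_s(x)=\nu s.\;}\tag{4.2}
$$

The initial point has $u_0=\omega_0U_0B_0^{-1}g_0$, $u_j=0$ for $j\ge1$, and $s=1$. Thus $\|x_0\|\le\sqrt2$. Also $F(0)=0$, because $1/\nu>T_J+8$.

The functions $\phi_j$ have disjoint supports and $\|\zeta_j\|\le\nu^2$, so $s\mapsto(\phi_j(s)\zeta_j)_j$ is $\nu$-Lipschitz. It follows that $F$ is $3\omega_J$-Lipschitz. For two points $x,x'$, put $\alpha^2=\sum_j\|U_j^T(u_j-u_j')\|^2$. Then

$$
\langle F(x)-F(x'),x-x'\rangle\ge\nu\big(\alpha^2-\alpha|s-s'|+|s-s'|^2\big)\ge0 .
$$

So Assumptions 2.1 and 2.2 hold with $L=l_i=1$.

**The clock.** Fix a near-greedy run. Since $3\omega_J\le1-\rho$, we have

$$
\|v_k\|\ge\|d_k\|/\rho-(1-\rho)\|d_k\|\ge\|d_k\|,
$$

and hence $\beta_k\le1$. Let $s_k$ and $\tilde s_k$ be the clock coordinates of $x_k$ and $y_k$. Then $\tilde s_k\in\{s_k,(1-\rho\nu)s_k\}$ and $s_{k+1}=s_k-\nu\beta_k\tilde s_k$. In particular $0<s_k\le1$, so $F(x_k)\ne0$ and $\beta_k\ge c/n$.

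Let $k_j$ be the first index with $t_k\ge T_j$. From now on we consider only $k\le k_J$, so that $t_k\le T_J+1\le\omega_0^{-2}/50$. The identity $(1-s_k)/\nu=\sum_{m<k}\beta_m\tilde s_m$ first gives $(1-\tilde s_k)/\nu\le t_k+1$. Substituting this bound back into the identity gives

$$
t_k-1\le t_k-\nu t_k(t_k+1)\le\frac{1-s_k}\nu\le\frac{1-\tilde s_k}\nu\le t_k+1 .
$$

Therefore, for $j\ge1$,

$$
\begin{aligned}
&\phi_j(s_k)=\phi_j(\tilde s_k)=0&&\text{unless }0<t_k-T_{j-1}<9,\\
&\phi_j(\tilde s_k)=1&&\text{if }3\le t_k-T_{j-1}\le6 .
\end{aligned}\tag{4.3}
$$

Let $w_{j,k}=B_jU_j^Tu_{j,k}$, where $u_{j,k}$ is block $j$ of $x_k$. Define scalar amplitudes by $\gamma_{0,0}=\omega_0$, $\gamma_{j,0}=0$ for $j\ge1$, and

$$
\gamma_{j,k+1}=\big(1+\tfrac12\beta_k^2\omega_j^2\big)\gamma_{j,k}+\nu^3\beta_k\phi_j(\tilde s_k).\tag{4.4}
$$

The next lemma shows that each block follows its free motion $\psi_j$, whichever coordinates are selected.

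**Lemma 4.1.** *For all $j\le J$ and $k\le k_J$, we have $\|w_{j,k}-\gamma_{j,k}\psi_j(t_k)\|\le\gamma_{j,k}/10$.*

*Proof.* Drop the index $j$, and write $f_k=\phi_j(\tilde s_k)$ and $\mu_k=1+\frac12\beta_k^2\omega^2$. If $i_k$ belongs to block $j$, let $P_kw=(Uw)_{i_k}U^Te_{i_k}$. Otherwise let $P_k=0$. This real-linear map is symmetric, with $0\preceq P_k\preceq I$ and $\|P_kw\|\le\|Uw\|_\infty$.

Since $\tilde s_k=s_k$ whenever $P_k\ne0$, applying $U^T$ to block $j$ of $d_k$ gives $\rho P_k(w_k-f_k\zeta)$. Hence

$$
w_{k+1}=(I-\beta_kB+\rho\beta_kB^2P_k)w_k+\beta_kf_k(B\zeta-\rho B^2P_k\zeta).\tag{4.5}
$$

Put $Q_k=e^{-\mathrm i\beta_kD}(I-\rho\beta_k\omega^2P_k)$, and note that $\|Q_k\|\le1$. We have $\beta_k\le1$, $\nu\le\omega^3$ and $\|D^2-\omega^2I\|\le Cq^2\omega^3$. By Taylor expansion, both $\mu_kQ_k$ and the operator acting on $w_k$ in (4.5) equal

$$
I-\mathrm i\beta_kD-\rho\beta_k\omega^2P_k+O(\beta_kq^2\omega^3).
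$$

That operator is therefore $\mu_k(Q_k+E_k)$, with $\|E_k\|\le C\beta_kq^2\omega^3$. Furthermore,

$$
\|Q_k\psi(t_k)-\psi(t_{k+1})\|\le\beta_k\omega^2\|U\psi(t_k)\|_\infty .
$$

If $f_k\ne0$, then $|t_{k+1}-T_{j-1}|\le10$ by (4.3). In that case

$$
\|B\zeta-\rho B^2P_k\zeta-\nu^3\psi(t_{k+1})\|\le20\omega\nu^3+4\omega\nu^3 .
$$

So the error $\xi_k=w_k-\gamma_k\psi(t_k)$ satisfies $\xi_0=0$ and

$$
\|\xi_{k+1}\|\le\mu_k\Big(\|\xi_k\|+\gamma_k\beta_k\omega^2\|U\psi(t_k)\|_\infty+C\beta_kq^2\omega^3\|w_k\|\Big)+24\omega\nu^3\beta_kf_k .
$$

Comparing with (4.4), induction gives $\|\xi_k\|\le\epsilon_k\gamma_k$ as long as $\epsilon_k\le1$, where

$$
\epsilon_k=24\omega+\sum_{m<k,\ \gamma_m>0}\beta_m\Big(\omega^2\|U\psi(t_m)\|_\infty+2Cq^2\omega^3\Big).
$$

Write $t_m=T_j+\sigma_m\tau$. For the indices in this sum, $\sigma_m$ and $\sigma_{m+1}$ lie in $[-q^2,2]$. Moreover $\beta_m\omega^2=(\sigma_{m+1}-\sigma_m)/100$ and $\sigma_{m+1}-\sigma_m\le1/\tau$. A Riemann sum of $e^{-\sigma^2/8}$ with this mesh is at most $\sqrt{8\pi}+2/\tau$. By (4.1),

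$$
\epsilon_k\le\frac1{100}\Big(\sqrt{8\pi}+\frac2\tau+\frac{q^2+2}{q^2}\Big)+O(q^4\omega)\le0.081+o(1)\le0.1 .\qquad∎
$$

**Proposition 4.2.** *There are constants $c_1\in(0,1)$, $C_3$ and $\Lambda_0$, depending only on $\rho$, with the following property. Let the frequencies be admissible with $\Lambda\ge\Lambda_0$, and let $n\ge1+\sum_{j=0}^J(2+2q_j^8)$. Then every near-greedy run on (4.2), from the initial point above and with $l_i=1$, has an index $k$ such that*

$$
\omega_0^{-2}/100\le k\le C_3n\omega_0^{-2},\qquad\|F(x_k)\|_\infty\ge\tfrac12c_1^J\omega_J .
$$

*Proof.* Put $A_j=\gamma_{j,k_j}$. For $k_j\le k\le k_J$, the last term of (4.4) vanishes, so

$$
A_j\le\gamma_{j,k}\le A_je^{\omega_j^2\tau_j}\le2A_j .
$$

Lemma 4.1 and (4.1) give

$$
a_k\ge A_j/2\qquad\text{if }T_j\le t_k\le T_j+\tau_j .\tag{4.6}
$$

Since $a_k\le3\omega_J\|x_k\|\le\frac12$, it follows that $A_j\le1$.

We prove by induction on $j<J$ that

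$$
A_{j+1}\ge c_1q_{j+1}A_j\ge2A_j .\tag{4.7}
$$

Let $k_j\le k<k_{j+1}$. By (4.3), $\gamma_{i,k}=0$ for $i\ge j+2$. By the induction hypothesis, $\sum_{i\le j}\gamma_{i,k}\le4A_j$ and $A_j\ge\omega_0\ge\nu$. Lemma 4.1 then gives

$$
\|F(x_k)\|\le1.1\,(4A_j+\gamma_{j+1,k})+2\nu\le7(A_j+\gamma_{j+1,k}).
$$

Set $r_k=\gamma_{j+1,k}^2/A_j^2$. From (2.3) and (4.6),

$$
\beta_k\ge c/(1+r_k).\tag{4.8}
$$

Let $k'$ be the first index with $t_{k'}\ge T_j+9$. By (4.3), (4.4) and $\beta_k\le1$, we have $\gamma_{j+1,k'}\ge\nu^3$. Hence $\log r_{k'}\ge-24\Lambda$.

Put $H(r)=r+\log r$. For $k'\le k<k_{j+1}$, (4.4) gives $r_{k+1}\ge(1+\beta_k^2\omega_{j+1}^2)r_k$. Together with (4.8), this yields

$$
H(r_{k+1})-H(r_k)\ge\tfrac12(1+r_k)\beta_k^2\omega_{j+1}^2\ge c\beta_k\omega_{j+1}^2 .
$$

These stepsizes sum to at least $\tau_j-10$, and $\omega_{j+1}^2\tau_j=q_{j+1}^2/100$. Therefore

$$
2r_{k_{j+1}}\ge H(r_{k_{j+1}})\ge cq_{j+1}^2-24\Lambda .
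$$

Since $q_{j+1}\ge\Lambda\ge\Lambda_0$, both inequalities in (4.7) follow when $\Lambda_0$ is large.

Thus $A_J\ge c_1^J\omega_J$, and (4.6) gives the residual bound at $k=k_J$. The bounds on $k_J$ follow from $c/n\le\beta_k\le1$ and $\tau_0\le t_{k_J}\le2\tau_0$. ∎

### 4.2. Greedy Mini-EG

**Theorem 4.3.** *For every $\rho\in(0,1)$ there are $C_*$ and $n_0$ with the following property. For all $n\ge n_0$ and $1\le K\le\exp(n^{1/10})$, there are a monotone $1$-Lipschitz mapping $F$ on $\mathbb R^n$ with $F(0)=0$ and a point $x_0$ with $\|x_0\|\le1$ such that G-Mini-EG with $l_1=\dots=l_n=1$ satisfies*

$$
\|F(x_K)\|_\infty\ge(\log n)^{-C_*}K^{-C_*/\log n}.
$$

*Proof.* By Remark 2.4 and $n^{1/\log n}=e$, it suffices to treat $K\ge n$. Let $b=\lceil\log K\rceil$ and $\bar q=\lceil n^{1/10}\rceil\ge b$. Start from $\omega=b^{-5}$. While $\omega>(100K)^{-1/2}$, divide $\omega$ by the integer

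$$
q=\min\{\bar q,\lfloor\omega^{-1/5}\rfloor\}\ge b .
$$

List the values of $\omega$ in increasing order as $\omega_0,\dots,\omega_J$. For large $n$ we have $J\ge1$ and $\omega_0\ge(100K)^{-1/2}/\bar q\ge1/K$. Hence $\frac12\log K\le\Lambda\le b$, and the frequencies are admissible. Since $J\le\Lambda\le\bar q$, the construction needs at most $5+4\bar q^9\le n$ coordinates.

A division with $q<\bar q$ multiplies $\log(1/\omega)$ by at least $1.1$, and it can occur only while $\log(1/\omega)<5\log\bar q$. There are thus $O(\log\log n)$ such divisions. There are at most $\Lambda/\log\bar q$ others, so

$$
J\le C\log\log n+10\log K/\log n .
$$

Proposition 4.2 gives an index $k\ge K$ with $a_k\ge\frac12c_1^Jb^{-5}$. Moreover, $b\le2\log K\le2K^{1/\log n}\log n$. Rescaling $x$ by $\sqrt2$ and applying Remark 2.4 completes the proof. ∎

Let $\mathcal E(n,K)$ be the supremum of $\|F(x_K)\|_\infty/(LR)$ for G-Mini-EG over all problems satisfying Assumption 2.1, with all $l_i=L$. By Remark 2.4, it is nonincreasing in $K$.

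**Corollary 4.4.** *Fix $\rho\in(0,1)$. The following hold for all sufficiently large $n$.*

*(i) If $n^{\log\log n}\le K\le\exp(n^{1/10})$, then $\mathcal E(n,K)=K^{-\Theta(1/\log n)}$.*

*(ii) If $\exp(-n^{1/11})\le\epsilon\le(\log n)^{-2C_*}$, then the least $K$ with $\mathcal E(n,K)\le\epsilon$ is $n^{\Theta(\log(1/\epsilon))}$.*

*(iii) For any fixed $\alpha>0$, a bound $\mathcal E(n,K)\le M(n)K^{-\alpha}$ valid for all $K\geq1$ requires $M(n)\ge\exp(\alpha n^{1/10}/2)$.*

*Proof.* The upper bounds follow from Theorem 3.3. For the lower bound in (i), note that $\log n\le K^{1/\log n}$. For (ii) and (iii), apply Theorem 4.3 with $K=\lfloor n^{\log(1/\epsilon)/(3C_*)}\rfloor$ and $K=\lfloor\exp(n^{1/10})\rfloor$, respectively. ∎

**Remark 4.5.** The lower bound does not rely on overestimating the $l_i$. In (4.2), each derivative $\partial F_i/\partial x_i$ is a constant $\eta_i\in[0,\nu]$. Add $(1-\eta_i)\operatorname{sign}(x_i)\max\{|x_i|-2,0\}$ to $F_i$. This preserves monotonicity and does not affect the run, which stays in the ball of radius $2$. The least valid componentwise constants are then exactly $1$, and $L\le1+3\omega_J$.

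### 4.3. Watchdog-Max

Watchdog-Max [9] chooses $i_0$ greedily. For $k\ge1$, it draws an independent random index, which is uniform when the $l_i$ are equal. It then takes for $i_k$ whichever of this index and $i_{k-1}$ has the larger $|F_i(x_k)|$. When all rotations are slow, this rule is near-greedy with high probability.

**Theorem 4.6.** *For every $\rho\in(0,1)$ there are $C$ and $n_0$ with the following property. For all $n\ge n_0$ and $1\le K\le\exp(n^{1/10})$, there are a monotone $1$-Lipschitz mapping $F$ on $\mathbb R^n$ with $F(0)=0$ and a point $x_0$ with $\|x_0\|\le1$ such that Watchdog-Max with all $l_i=1$ satisfies*

$$
\Pr\Big[\sup_{k\ge K}\|F(x_k)\|_\infty\ge n^{-3}K^{-C/\log n}\Big]\ge1-e^{-\sqrt n/2}.
$$

*Proof.* Take $\omega_J=n^{-2}$ and $q_j=\bar q=\lceil n^{1/10}\rceil$ for $j\ge1$. Let $J\ge1$ be minimal with $\omega_0\le(100K)^{-1/2}$. For large $n$,

$$
J\le2+5\log K/\log n,\qquad2\log n\le\Lambda\le\tfrac12\log K+3\log n\le\bar q .
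$$

The frequencies are admissible, and the dimension condition holds as in Theorem 4.3.

Put $K'=C_3n\omega_0^{-2}\le e^{3\bar q}$ and $m=\lceil n^{3/2}\rceil$. Consider the event that every $m$ consecutive draws up to iteration $K'$ contain all $n$ indices. It fails with probability at most $nK'e^{-\sqrt n}\le e^{-\sqrt n/2}$. We show that on this event the run is near-greedy up to iteration $K'$.

For any choice of index, $\|x_{j+1}-x_j\|\le\|d_j\|\le a_j$. Hence $\|F(x_{j+1})-F(x_j)\|\le3n^{-2}a_j$. Fix $k\le K'$. For the indices $j\geq0$ with $k-m<j\le k$, it follows that $a_j\le2a_k$. The total variation of $F(x_j)$ over these indices is therefore at most $6mn^{-2}a_k\le a_k/4$.

Let $i$ satisfy $|F_i(x_k)|=a_k$. Either $i$ is drawn at one of these indices $j$, or $k<m$ and we take $j=0$. In both cases,

$$
|F_{i_j}(x_j)|\ge|F_i(x_j)|\ge\tfrac34a_k .
$$

The method never switches to a coordinate worse than the one it holds. From $j$ to $k$, the selected magnitude thus falls by at most $a_k/4$, and so $|F_{i_k}(x_k)|\ge a_k/2$.

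Continue the run greedily after iteration $K'$ and apply Proposition 4.2. The resulting index lies in $[K,K']$, so it belongs to the actual run. The residual there is at least $\frac12c_1^Jn^{-2}$. Rescaling $x$ by $\sqrt2$ completes the proof. ∎

### 4.4. Unequal Componentwise Constants

The bound (1.1) does not involve $\min_il_i$. The last iterate behaves differently: the dependence on $\chi$ in Theorem 3.3 cannot be removed.

**Proposition 4.7.** *For every $\rho\in(0,1)$ and $K\ge0$, there are $\epsilon\in(0,1)$ and $x_0\in\mathbb R^2$ with $\|x_0\|\le1$ such that G-Mini-EG, applied to $F(\xi,\eta)=(\epsilon\xi,\eta)$ with $l_1=\epsilon$ and $l_2=L=1$, satisfies $\|F(x_K)\|_\infty\ge\rho(1-\rho)/3$.*

*Proof.* Start at $(1,1)$, with $\epsilon$ small. While the second coordinate is selected, we have $\eta\ge\epsilon\xi>0$ and

$$
\rho(1-\rho)/2\le\beta_k\le\rho/(1-\rho).
$$

Each such step multiplies $\eta$ by a number in $[1-\rho,\,1-\rho(1-\rho)^2/2]$, and multiplies $\xi$ by $1-\epsilon\beta_k$. The first coordinate is therefore first selected at an index $k=\Theta(\log(1/\epsilon))$. At that index, $\xi_k\to1$ as $\epsilon\to0$, and $r=\eta_k/(\epsilon\xi_k)\in[1-\rho,1]$.

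For this step, $d_k=(\rho\xi_k,0)$ and $v_k=\epsilon\xi_k(1-\rho,r)$. Hence

$$
\eta_k-\eta_{k+1}=\frac{\rho(1-\rho)\,r\,\xi_k}{(1-\rho)^2+r^2}\ge\frac{\rho(1-\rho)}2\,\xi_k .
$$

Since $\eta_k\le\epsilon$, a small enough $\epsilon$ gives $k\ge K$ and $|\eta_{k+1}|\ge\sqrt2\,\rho(1-\rho)/3$. Rescale by $\sqrt2$ and apply Remark 2.4. ∎

## 5. Conclusion and Future Work

On unconstrained problems with componentwise constants comparable to $L$, the last iterate of G-Mini-EG converges with an exponent of order at least $1/\log n$. For large $n$, this order is exact on the horizons $n^{\log\log n}\le K\le\exp(n^{1/10})$. The minimum in (1.1) is therefore essential. An implementation that stops after a fixed budget should return the iterate with the smallest residual, which the greedy rule already computes.

**Future work.** The lower bound leaves open the exponent for fixed $n$ and $K\to\infty$, although Corollary 4.4(iii) shows that any dimension-independent exponent carries a stretched-exponential constant. We have not optimized the constants, and $n_0$ is large. Theorem 4.6 concerns a random iteration after the $K$-th, so it does not bound the expected residual at a prescribed iteration. Upper bounds for Watchdog-Max and for constrained problems remain open, as does the last-iterate rate of Random Mini-EG.
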